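# Topology-Hiding Computation over Networks of One-Way Links

Claude

*Autonomous unpublished manuscript*

## Abstract

A protocol is topology-hiding if a coalition of participants learns nothing about the communication graph beyond its own links and outputs. Such protocols have been known since 2017 for all connected undirected graphs. They send messages back along the links on which they came, so they cannot run when links are one-way. We show that, under the decisional Diffie–Hellman (DDH) assumption, every efficiently computable function has a polynomial-time topology-hiding protocol on all strongly connected directed graphs. The protocol, Hidden Push-Sum (HPS), tolerates any number of semi-honest corruptions, uses no trusted setup, and also hides who takes part. Its starting point is the push-sum principle of sending a second stream through the same unknown links to calibrate the first. We also prove that strong connectivity cannot be weakened to reachability from the sender, even for broadcast among five parties.

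## 1 Introduction

When users compute together without a server, the graph of who talks to whom can be as sensitive as their data. Topology-hiding computation [3] protects both. Akavia, LaVigne and Moran [6] proved it feasible on every connected undirected graph. In their protocol a message gains a layer of encryption at each step of a random walk, and then retraces the walk to shed the layers.

He, Tan, Tang, Qiu and Liu [1] point out that trust in a social network is often single-sided: one user is willing to send to another, but not conversely. The method of [6] then meets two obstacles. (1) A walk cannot be retraced, and the length of a return route is itself information about the graph. (2) A random walk on a directed graph may need exponential time to reach a given vertex. Hence we ask: *Can a network of one-way links compute anything it likes, in polynomial time, without revealing its shape?*

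The answer is yes. We take from [1] the way push-sum [2] handles one-way links. Data pushed through the network is scaled by an unknown factor, and a weight pushed through the same links is scaled by the same factor, so the weight can correct the data. Push-sum needs no knowledge of the topology, but it does not hide the topology: its weights depend on the graph, and arrival times reveal distances. We replace its division by a linear procedure, and then cover every message with noise that cancels only at the end. The result has the following features:

- It works on every strongly connected directed graph. A party knows only its label, its ports and a bound on the labels.
- A coalition of any size sees messages that look uniformly random, subject only to producing its outputs.
- It rests on DDH alone, with no common random string, key infrastructure or correlated randomness.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\delta_{ij}$ for the Kronecker delta, $e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. $\mathbb G$ is a group of prime order $q$ with generator $g$, written **additively**. Matrices over $\mathbb F_q$ act on vectors over $\mathbb G$ in the natural way.

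## 2 Related Work

Moran, Orlov and Richelson [3] defined topology-hiding computation. They, and then Hirt et al. [4], treated graphs of logarithmic diameter. Akavia and Moran [5] treated cycles and trees. The closest work to ours is [6], which covers all connected undirected graphs under DDH or quadratic residuosity. Later papers obtained that result from learning with errors [7], improved its cost [8], and based it on constant-round, constant-overhead two-party computation [9]. Oblivious transfer is necessary in general [10], while weaker assumptions suffice for special classes [11, 12]. All of these works assume two-way links. We know of no earlier protocol for general strongly connected directed graphs, even for broadcast and under any cryptographic assumption.

In distributed control, private variants of push-sum protect the inputs [13], and feedback has been designed to hinder an observer who infers the topology from trajectories [14]. These works do not simulate a coalition's view independently of the graph.

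We borrow several tools. Random weights make shortest paths unique [15, 16], and a product over all lengths then turns counts into an exact indicator, as in [17]. Annihilating polynomials appear in finite-time consensus [18], and we compute one from traces as in [19]. We use the random self-reducibility of DDH [20], gate-by-gate evaluation on shares [21], and oblivious sampling [22]. Our impossibility proof is a round-by-round hybrid argument in the style of [3, 11].

## 3 Problem Setting

Let $\lambda$ be the security parameter and let $N\ge2$ be a public bound, polynomial in $\lambda$. The parties have distinct labels forming an unknown set $V\subseteq[N]$. They are the vertices of a simple directed graph $\mathcal G$. In each synchronous round, an edge $(u,u')$ lets $u$ send a private message to $u'$. It carries nothing in the other direction. A party knows its own label and its incoming and outgoing ports.

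Party $i$ has an input string $x_i$ of public length, and we put $x_i=0$ for $i\notin V$. Each $v\in V$ must output $f_v(x_1,\dots,x_N)$, where the $f_v$ are public circuits. Broadcast and summation are special cases.

The adversary statically corrupts a set $A\subseteq V$. Corrupted parties follow the protocol and pool what they see. Write $H=V\setminus A$. The *local data* of $A$ consists of its labels, ports and inputs, and the links between its members. Its *view* consists of its local data, its coins and the messages it receives.

Following [3], a protocol is *topology-hiding* for a class of graphs if two conditions hold for all graphs in the class, all inputs and all $A$:

1. The outputs are correct except with negligible probability.
2. One polynomial-time simulator, given only the local data and outputs of $A$, produces a view that is computationally indistinguishable from the real one.

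Distinguishers are non-uniform, so they may know the graph and all inputs.

## 4 Hidden Push-Sum Algorithm

HPS delivers one bit $f(x)$ to one public label $v$, where $f$ is given by a deterministic branching program. General circuits reduce to this case. The schedule is public and is followed whether or not the labels it mentions are present.

### 4.1 Construction of the Multiplication Step

Suppose that $v$ holds $X\in\mathbb G$ and label $j$ holds $\alpha\in\mathbb F_q$, with $\alpha=0$ if $j\notin V$. We want $v$ to obtain $\alpha X$ by linear operations on a fixed schedule. Privacy is added later.

Each party $u$ privately draws $\lambda$ independent uniform *delays* $d_u^1,\dots,d_u^\lambda\in[4N]$.

A **wave** from $i$ with value $X$, trial $\ell$ and duration $D$ runs as follows. Put $X_u(0)=\delta_{ui}X$ and $X_u(s)=0$ for $s<0$. In round $s=1,\dots,D$, every party $u$ pushes $X_u(s-d_u^\ell)$ to all its out-neighbors, and sets $X_u(s)$ to the sum of what it receives. By induction,
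$$X_u(D)=c^\ell_{iu}(D)\,X,$$
where $c^\ell_{iu}(D)$ counts the walks from $i$ to $u$ of total delay $D$. The last vertex of a walk contributes no delay.

The procedure $\mathrm{Echo}(j,\alpha,X)$, with parameters $(\ell,D,D')$, has four steps:

1. Run a wave from $v$ with value $X$, trial $\ell$ and duration $D$.
2. *Refresh.* Each party $u$ sets $R_u(0)=0$. For $s=1,\dots,N$, it pushes $R_u(s-1)$ and sets $R_u(s)$ to $R_u(s-1)$ plus what it receives.
3. Party $j$ computes $U=X_j(D)+R_j(N)$, and then $U'=\alpha U$. We call $U'$ a *gate* of $\alpha$.
4. Run a wave from $j$ with value $U'$, trial $\ell$ and duration $D'$. The result is its final value at $v$.

The refresh carries only zeros for now; later it carries noise. The result is $c\,\alpha X$, where the gain is $c=c^\ell_{vj}(D)\,c^\ell_{jv}(D')$, or $c=0$ if $j\notin V$.

Push-sum would measure $c$ with a second stream and divide by it. We use the second stream to track the part of $X$ that has not yet been multiplied.

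> **$\mathrm{Mult}(j,\alpha,X)$.** Party $v$ sets $Z=0$ and $\Omega=X$. For each $(\ell,D,D')\in[\lambda]\times\{0,\dots,4N^2\}^2$, run two echoes with these parameters:
> $$Z\leftarrow Z+\mathrm{Echo}(j,\alpha,\Omega),\qquad \Omega\leftarrow\Omega-\mathrm{Echo}(j,1,\Omega).$$
> Return $Z$.

The mass $Z+\alpha\Omega$ is conserved, and each iteration multiplies $\Omega$ by $1-c$. So one gain equal to $1$ suffices to give $Z=\alpha X$, whatever the other gains are. Nobody needs to know which iteration had that gain.

### 4.2 Construction of the Encoding

We need noise that any single party can generate and that looks random in every coordinate. A sum of such noise from many parties must be removable without dividing by a secret.

Each party $j$ draws column $j$ of a matrix $S\in\mathbb F_q^{N\times N}$ uniformly. Columns of absent labels are zero. For $m\in\mathbb G$ and $r_0,\dots,r_N\in\mathbb G^N$, define $\mathrm{Enc}_S(m;r)=(z_0,\dots,z_N,a_1,\dots,a_N)$ by
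$$z_b=\mathbf 1^\top r_b+\delta_{bN}\,m,\qquad a_b=r_b-Sr_{b-1}. \tag{1}$$
This is linear in $(m,r)$ and has $w=N^2+N+1$ coordinates. Party $j$ can compute it alone when every $r_b$ is supported on coordinate $j$.

Let $\chi_0,\dots,\chi_N$ be the coefficients of the characteristic polynomial of $S$, with $\chi_N=1$. Define
$$\mathrm{Dec}_S(z,a)=\sum_{b=0}^N\chi_b\Big(z_b-\mathbf 1^\top\sum_{c=1}^bS^{b-c}a_c\Big). \tag{2}$$
Lemma 6 shows that this recovers $m$, and that $v$ can evaluate it through calls to Mult.

### 4.3 Algorithm Description

Each party $j$ draws one more uniform scalar $t_j$, with $t_j=0$ for absent labels. The scalars $t_j,S_{1j},\dots,S_{Nj}$ are the *keys* of $j$.

Let $\Pi$ be the following linear protocol, in which $v$ has an input $y=(y_1,\dots,y_N)\in(\mathbb G^w)^N$.

1. Compute $\mathrm{Dec}_S(y_j)$ for each $j\in[N]$.
2. Compute $f(x)g$. To do so, place $g$ at the start node of the branching program and visit the nodes in topological order. A node with total value $X$ that reads a bit $\alpha$ of $x_j$ passes $\mathrm{Mult}(j,\alpha,X)$ along its 1-edge and the rest of $X$ along its 0-edge. The accepting node collects $f(x)g$.
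3. Call $\mathrm{Mult}(j,t_j,\mathrm{Dec}_S(y_j))$ for each $j$, and output
$$f(x)g-\sum_j t_j\,\mathrm{Dec}_S(y_j). \tag{3}$$

A *wire* is any group element that a party computes in $\Pi$. This includes each message on each link and each initial zero. Let $\mathcal W_j$ be the wires computed by $j$, let $\mathcal W$ be all wires in time order, and let $o$ be the output wire. The vector $\xi\in\mathbb G^{\mathcal W}$ of wire values satisfies
$$\xi=L\xi+\iota(y).$$
Here $L$ is strictly lower triangular, each party knows its own rows, and $\iota(y)$ places $y$ and $g$ on the input wires of $v$. If $v\notin V$, then $\iota=0$ and there is no output wire.

> **Algorithm 1: Hidden Push-Sum (HPS)**
>
> 1. Each party $j$ draws its delays and keys. For each $\tau\in\mathcal W_j$, it draws uniform elements $m_\tau$ and $r_{\tau,k,b}$ of $\mathbb G$, for $k\in[N]$ and $0\le b\le N$.
> 2. *First pass.* Run $\Pi$ coordinatewise on values in $(\mathbb G^w)^N$, with $\iota$ replaced by zero. When $j$ computes wire $\tau$, it adds $\mathrm{Enc}_S\big(\delta_{kj}m_\tau;\,(r_{\tau,k,b}\,e_j)_b\big)$ to block $k$, for every $k$. Call the resulting wire values $C(\tau)$.
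> 3. Party $v$ sets $y=C(o)$.
> 4. *Second pass.* Run $\Pi$ on input $y$, with the same delays and keys. When $j$ computes wire $\tau$, it adds $t_jm_\tau$. Call the resulting wire values $Y(\tau)$.
> 5. Party $v$ outputs $1$ if $Y(o)=g$, and $0$ otherwise.

The two passes apply the push-sum principle again. The first pass measures, in encoded form, what the network will do to the noise of the second. The second pass decodes that measurement and subtracts it, while that same noise hides its messages.

### 4.4 Security Analysis

The proofs are in the appendix. They use one assumption.

**Assumption 1.** DDH is hard in the public group $\mathbb G$ for non-uniform polynomial-time algorithms. Uniform elements of $\mathbb G$ can be sampled obliviously: given an element, one can efficiently sample coins of the sampler conditioned on that output.

The sampling condition holds for the squares modulo a safe prime, where the coin is a random square root. We therefore treat uniform group elements as coins. By enlarging the bit length of the group polynomially, we may also assume $q>N^N$.

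**Theorem 2.** *Under Assumption 1, every family $(f_v)$ of polynomial-size circuits has a polynomial-time topology-hiding protocol for the class of all strongly connected directed graphs with labels in $[N]$. It is secure against any number of semi-honest corruptions.*

Connected undirected graphs are the symmetric members of this class. Since the simulator is not told $V$, the protocol also hides the number and labels of the honest parties, beyond what the local data and outputs imply.

Broadcast without privacy needs only that the sender can reach everyone. Topology hiding needs more.

**Theorem 3.** *No polynomial-time protocol gives topology-hiding broadcast from party 1 on the class of directed paths on $\{1,\dots,5\}$ that start at 1. This holds unconditionally, with one semi-honest corruption, and even if neighbors' labels may be revealed.*

## 5 Conclusions

Under DDH, one-way links are no barrier to topology-hiding computation, provided that the network is strongly connected. The result concerns feasibility. The polynomial in Theorem 4 is large, and we have not implemented the protocol. We also use distinct labels from a polynomial range, synchronous rounds and static semi-honest corruptions. Lowering the cost and removing the labels are natural next steps.

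## Broader Impact

One-sided relationships, such as who reports to or confides in whom, are often sensitive. Our result shows that in principle they can carry a joint computation without being exposed. The same property would make such a network harder to audit.

# Appendix

**Notations.**

- We put $M=(I-L)^{-1}$, $\mathcal W_H=\bigcup_{j\in H}\mathcal W_j$ and $\mathcal W_A=\bigcup_{j\in A}\mathcal W_j$. The restriction of $\xi$ to $\mathcal W_H$ is $\xi|_H$.
- The *injection* of $\xi\in\mathbb G^{\mathcal W}$ at $\tau$ is $\xi(\tau)-(L\xi)(\tau)$. A vector is determined by its injections.
- For a key $\alpha$ of party $j$, $\mathcal K_\alpha\subseteq\mathcal W_j$ is the set of its gates. These are the only rows of $L$ in which $\alpha$ occurs.
- For $\mathcal K\subseteq\mathcal W_H$ and $i\in V$, $\mathcal F_i(\mathcal K)$ is the group of vectors whose injections vanish outside $\mathcal W_i\cup\mathcal K$. A *$\mathcal K$-flow of $i$* is a uniform element of this group.
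- $\mathcal F$ is the group of vectors whose injections vanish on $\mathcal W_A$.
- The delays are *good* if $v\notin V$, or if for each $j\in V$ some iteration of Mult has $c^\ell_{vj}(D)=c^\ell_{jv}(D')=1$.

Since $L$ is strictly lower triangular, a $\mathcal K$-flow of $i$ can be sampled in two equivalent ways. One may draw its *injections* on $\mathcal W_i\cup\mathcal K$ uniformly. Or one may draw its *values* there uniformly and fill in the other wires by $L$. The second way uses no row of $L$ in $\mathcal W_i\cup\mathcal K$.

For the same reason, $\xi\mapsto\xi|_H$ is an isomorphism from $\mathcal F$ onto $\mathbb G^{\mathcal W_H}$. Splitting the injections by owner gives
$$\mathcal F=\sum_{j\in H}\mathcal F_j(\mathcal K). \tag{4}$$
So a sum of independent flows, one for each honest party, is uniform on the honest wires.

We use DDH in the following equivalent form [20]. For uniform $\alpha\in\mathbb F_q$ and polynomially many independent uniform $h\in\mathbb G$, the pairs $(h,\alpha h)$ are indistinguishable from independent uniform pairs. Let $\epsilon$ be the largest advantage in this problem among the polynomial-time reductions below. It is negligible.

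## A Proof of Theorem 2

Theorem 2 rests on the following statement. The three lemmas used to prove it come afterwards.

**Theorem 4.** *Let $\mathcal G$ be strongly connected, and let $f$ have a branching program with $\beta$ nodes. HPS runs in polynomial time, with $O(\lambda N^6(N^7+\beta))$ rounds and messages of $O(N^3)$ group elements. If $v\in V$, then $v$ outputs $f(x)$ except with probability $N2^{-\lambda}$. Under Assumption 1, the view of any $A$ can be simulated from its local data, together with $f(x)$ if $v\in A$, with distinguishing advantage at most*
$$(N^2+2N)\,\epsilon+N2^{-\lambda}.$$

*Proof.* One call to Mult has $O(\lambda N^4)$ echoes of $O(N^2)$ rounds each. By Lemma 6, $\Pi$ makes $O(N^7+\beta)$ calls. A message has at most $Nw$ elements. This gives the cost.

By Lemma 5, the delays are good except with probability $N2^{-\lambda}$. Fix good delays, the graph and the inputs. The reductions may know all three.

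**Correctness.** Let $\mu_j$ be the vector with injection $m_\tau$ at each $\tau\in\mathcal W_j$ and zero injection elsewhere. Define $\rho_{j,k,b}$ in the same way from the $r_{\tau,k,b}$. For absent labels these vectors are zero. Given the keys, the vectors of present labels are independent $\emptyset$-flows. By linearity,
$$C(\tau)_k=\mathrm{Enc}_S\big(\mu_k(\tau);\,(\rho_{j,k,b}(\tau))_{j,b}\big),\qquad Y=M\iota(y)+\sum_jt_j\mu_j. \tag{5}$$
If $v\in V$, Lemma 6 gives $\mathrm{Dec}_S(y_j)=\mu_j(o)$. By (3) and (5), $Y(o)=f(x)g$.

**The simulator.** It draws the coins of $A$ honestly, draws all first-pass messages from $H$ to $A$ uniformly, and runs the code of $A$.

If $v\notin A$, it also draws the second-pass messages from $H$ to $A$ uniformly. If $v\in A$, then $Y(o)$ is an affine function of those messages, and the simulator knows this function. It draws them uniformly subject to $Y(o)=f(x)g$. Should the linear part be zero, it imposes no condition.

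If $H=\emptyset$, this is a real execution. Assume from now on that $H\ne\emptyset$. We analyze the *extended view*
$$\big(\text{coins of }A,\ C|_H,\ Y|_H\big),$$
which determines the view. The coins $m_\tau$ and $r_{\tau,k,b}$ of a corrupted party are the injections of its flows on its own wires. In every hybrid we recover them in this way, using only rows of $L$ that belong to $A$.

**Step 1: removing the honest keys $t_j$.** Suppose $v\in V$. Let $\xi^0(y)$ be the noiseless run of $\Pi$ with every $t_j$ set to zero.

In a noiseless run, $t_j$ affects only its gates, the return waves after them, the accumulator $Z$ of that call, and the final sum. In particular it does not affect $\Omega$. Its contribution to each affected wire is a multiple of $t_j\mathrm{Dec}_S(y_j)$, with a coefficient fixed by the graph and the delays. Hence
$$M\iota(y)=\xi^0(y)+\sum_j\theta_j\,t_j\mathrm{Dec}_S(y_j)$$
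for vectors $\theta_j\in\mathbb F_q^{\mathcal W}$ that do not depend on any key. Writing $\zeta_j=t_j\mu_j$, we obtain
$$Y=\xi^0(C(o))+\sum_{j\in V}\big(\zeta_j+\theta_j\,\zeta_j(o)\big). \tag{6}$$
If $v\notin V$, read (6) as $Y=\sum_j\zeta_j$.

The formula for $C$ in (5), together with (6), computes the extended view efficiently from the flows, the $\zeta_j$, the matrix $S$ and the keys of $A$. It makes no other use of an honest $t_j$.

Apply Lemma 7 to the honest keys $t_j$ one at a time, including among its flows each $\zeta_{j'}$ that has already been replaced. This leads to Hybrid 1, at a cost of at most $N\epsilon$. Put $\mathcal K_1=\bigcup_{j\in H}\mathcal K_{t_j}$. In Hybrid 1, all $\mu_j$, all $\rho_{j,k,b}$ and the honest $\zeta_j$ are independent $\mathcal K_1$-flows. The extended view is computed by the same formulas as before.

**Step 2: the second pass.** If $v\notin V$, then by (4), $Y|_H$ is uniform in Hybrid 1 and independent of the rest of the extended view. In this case let Hybrid 2 equal Hybrid 1.

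Suppose $v\in V$. Since the delays are good, some gate in $\mathcal K_1$ is followed by a return wave of gain $1$. For $h\in\mathbb G$, let $\omega_h$ be the vector whose only injection is $-h$ at this gate. This value returns to $v$, enters $Z$, and is subtracted in (3). So $\omega_h(o)=h$. Moreover, $\omega_h$ is linear in $h$ and lies in every $\mathcal F_j(\mathcal K_1)$.

Take any $\xi\in\mathcal F$ with $\xi(o)=0$. By (4), $\xi=\sum_{j\in H}\xi_j$ with $\xi_j\in\mathcal F_j(\mathcal K_1)$. Put $\xi_j'=\xi_j-\omega_{\xi_j(o)}$. Then
$$\xi'_j\in\mathcal F_j(\mathcal K_1),\qquad \xi'_j(o)=0,\qquad \sum_{j\in H}\xi'_j=\xi.$$
Adding $\xi'_j$ to each honest $\zeta_j$ preserves their joint law. By (6) it adds $\xi$ to $Y$. So, given the coins of $A$ and $C|_H$, the law of $Y|_H$ is invariant under adding $\xi|_H$ for every such $\xi$.

Let $\mathrm{out}$ be the second-pass value of wire $o$ determined by the extended view. If $v\in H$, it is the coordinate $Y(o)$. If $v\in A$, it is found by running the code of $A$. In both cases it is affine in $Y|_H$, with linear part $\xi|_H\mapsto\xi(o)$ for $\xi\in\mathcal F$. This linear part is nonzero because $\omega_h(o)=h$. The invariance above therefore says that, given also the value of $\mathrm{out}$, the vector $Y|_H$ is uniform among those producing that value.

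The event $\mathrm{out}=f(x)g$ is efficiently testable and always holds in the real execution. By Step 1, it fails in Hybrid 1 with probability at most $N\epsilon$. So Hybrid 1 is within statistical distance $N\epsilon$ of Hybrid 2, in which $Y|_H$ is drawn uniformly subject to $\mathrm{out}=f(x)g$.

If $v\in A$, this condition involves only messages sent to $A$. If $v\in H$, it involves only the wire $o$, which is never sent. Thus the second-pass messages to $A$ in Hybrid 2 are drawn exactly as the simulator draws them.

**Step 3: the first pass.** Hybrid 2 is an efficient randomized function of the coins of $A$ and $C|_H$. By (1) and (5), these depend on an honest key $S_{ij}$ only through the flows and the products $S_{ij}\rho_{j,k,b}$ with $b<N$.

Apply Lemma 7 to these keys one at a time, at a total cost of at most $N^2\epsilon$. Let $\mathcal K_2$ be the set of gates of all honest keys. All flows become independent $\mathcal K_2$-flows, and each product becomes a further independent $\mathcal K_2$-flow $\rho'_{i,j,k,b}$ of $j$. As vectors indexed by wires, the coordinates of block $k$ of $C$ are now
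$$z_b=\sum_{j\in V}\rho_{j,k,b}+\delta_{bN}\,\mu_k,$$
$$a_{b,i}=\rho_{i,k,b}-\sum_{j\in A}S_{ij}\,\rho_{j,k,b-1}-\sum_{j\in H}\rho'_{i,j,k,b-1}.$$

Condition on the keys and flows of $A$ and on all $\mu_k$. By (4), the vectors $z_b|_H$ of all blocks are independent and uniform. Condition further on all the $\rho_{j,k,b}$. By (4) again, the vectors $a_{b,i}|_H$ of all blocks are independent and uniform.

So $C|_H$ is uniform and independent of the coins of $A$. Those coins have their honest law, because a flow has uniform injections on its owner's wires. This is the distribution produced by the simulator. Adding the costs of the three steps proves the theorem. ∎

**Lemma 5.** *The delays are good except with probability $N2^{-\lambda}$. If they are good and $v\in V$, then every noiseless call $\mathrm{Mult}(j,\alpha,X)$ returns $\alpha X$.*

*Proof.* The isolation lemma [15] states that if at most $N$ elements receive independent uniform weights in $[4N]$, then any nonempty family of subsets has a unique lightest member with probability at least $3/4$.

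Fix a trial and distinct $u,u'\in V$. A walk of least delay from $u$ to $u'$ is a simple path, and its delay is below $4N^2$. Apply the isolation lemma to the vertex sets of the simple paths from $u$ to $u'$, with $u'$ removed. Along a path of least delay, the vertices appear in strictly increasing order of distance from $u$. So a unique lightest set gives a unique lightest walk. Hence, with probability at least $3/4$, we have $c^\ell_{uu'}(D)=1$ for some $D\le4N^2$. For $u=u'$ this always holds, with $D=0$.

For each $j\in V$, a trial therefore succeeds in both directions with probability at least $1/2$. Independence of the trials and a union bound over $j$ give the first claim.

For $j\in V$, an iteration of gain $c$ maps $(Z,\Omega)$ to $(Z+c\alpha\Omega,\,(1-c)\Omega)$. So $Z+\alpha\Omega=\alpha X$ throughout, and $\Omega=0$ once a gain equals $1$. For $j\notin V$, every echo returns $0$, and $\alpha=0$. ∎

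**Lemma 6.** *For all $S$, $m$ and $r$, we have $\mathrm{Dec}_S(\mathrm{Enc}_S(m;r))=m$. The map $\mathrm{Dec}_S$ can be evaluated by a fixed sequence of public linear operations and $O(N^6)$ multiplications of a group element by an entry of $S$.*

*Proof.* The inner sum in (2) telescopes to $r_b-S^br_0$. So the bracket equals $\mathbf 1^\top S^br_0+\delta_{bN}m$. By the Cayley–Hamilton theorem $\sum_b\chi_bS^b=0$, and $\chi_N=1$. The total is $m$.

Applying $S$ to a vector costs $N^2$ multiplications, so all the brackets cost $O(N^3)$ by Horner's rule. It remains to multiply a group element $X$ by $\chi_b$.

Put $p_l=\operatorname{tr}S^l$. Since $p_lX=\sum_i\big(S^l(Xe_i)\big)_i$, the elements $p_1X,\dots,p_NX$ cost $N^4$ multiplications together. Newton's identities give
$$\chi_{N-k}X=-\frac1k\sum_{l=1}^kp_l\,(\chi_{N-k+l}X),\qquad k=1,\dots,N,$$
where $k$ is invertible because $q>N$. So all the $\chi_bX$ cost $O(N^5)$. Doing this for each of the $N+1$ brackets gives the bound. ∎

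A key is used many times in sequence, so wire values can have high degree in it. The next lemma shows that plain DDH still suffices. This is the purpose of the refresh.

**Lemma 7.** *Let $\alpha$ be a uniform key of an honest party $j$, and let all other keys be fixed and known. Let $\mathcal K$ be a set of gates of other honest keys. Given $\alpha$, let $\xi_1,\dots,\xi_n$ be polynomially many independent $\mathcal K$-flows, the first $n'$ of which belong to $j$. Then*
$$(\xi_1,\dots,\xi_n,\ \alpha\xi_1,\dots,\alpha\xi_{n'})$$
*is indistinguishable, with advantage at most $\epsilon$, from a list of independent $(\mathcal K\cup\mathcal K_\alpha)$-flows. In that list the first $n$ flows have the same owners as before, and the last $n'$ belong to $j$.*

*Proof.* The reduction receives pairs $(h,h')$ with $h$ uniform. Either $h'=\alpha h$ in every pair, or every $h'$ is independent and uniform. It builds each flow from its own unused pairs.

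*A flow of $j$.* Take one pair for each wire in $\mathcal W_j\cup\mathcal K$. Use the first entries as the values of $\xi$ on these wires, and the second entries as the values of $\xi'$. Fill in both vectors by $L$. This does not use $\alpha$, because $\mathcal K_\alpha\subseteq\mathcal W_j$.

In the first case $\xi'=\alpha\xi$. In the second, $\xi$ and $\xi'$ are independent and uniform in $\mathcal F_j(\mathcal K)=\mathcal F_j(\mathcal K\cup\mathcal K_\alpha)$. Discard $\xi'$ if it is not required.

*A flow of $i\ne j$.* Go through the wires in time order. Use uniform injections on $\mathcal W_i\cup\mathcal K$ and zero injections elsewhere, with the following change in each echo whose gate $U'$ lies in $\mathcal K_\alpha$.

Draw the injections from the start of that echo's refresh up to and including the wire $U$, except the injection $\nu$ at the wire $R_i(0)\in\mathcal W_i$. None of these rows involves $\alpha$. Then
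$$\xi(U)=\kappa\nu+\eta,$$
where $\eta$ is known and $\kappa$ counts the walks of length $N$ from $i$ to $j$ in $\mathcal G$ with a loop added at every vertex. Strong connectivity gives $1\le\kappa\le N^N<q$, so $\kappa$ is invertible. Take an unused pair $(h,h')$, and set
$$\nu=\kappa^{-1}(h-\eta),\qquad \xi(U')=h'.$$
Then $\xi(U)=h$, and $\nu$ is uniform and independent of everything drawn earlier.

The gate $U'$ lies outside $\mathcal W_i\cup\mathcal K$, and its injection is $h'-\alpha h$. In the first case this is zero, so $\xi$ is a $\mathcal K$-flow of $i$. In the second it is independent and uniform, so $\xi$ is a $(\mathcal K\cup\mathcal K_\alpha)$-flow of $i$.

Different flows use disjoint pairs and coins, and the law of a $(\mathcal K\cup\mathcal K_\alpha)$-flow does not depend on $\alpha$. So the two cases give exactly the two distributions in the statement. ∎

*Proof of Theorem 2.* Write the circuits with NAND gates. We keep each circuit value as an XOR of shares held by the parties in $V$. An input bit is shared by letting its owner hold it and everyone else hold $0$.

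For a NAND gate, party $i$ supplies its two shares $\sigma_i,\sigma'_i$, a presence bit $\pi_i=1$, and fresh uniform bits $\varrho_{i1},\dots,\varrho_{iN}$. All of these are zero for absent labels. Put
$$\varrho_k=\bigoplus_i\varrho_{ik},\qquad \gamma=\mathrm{NAND}\Big(\bigoplus_i\sigma_i,\ \bigoplus_i\sigma_i'\Big).$$
The new share of label $v$ is $\varrho_v$ if $\pi_k=1$ for some $k<v$. Otherwise it is $\gamma\oplus\bigoplus_{k\ne v}\pi_k\varrho_k$. This bit has a branching program of size $O(N^2)$. We deliver it by an independent run of HPS for each $v\in[N]$. The new shares of the parties in $V$ XOR to $\gamma$. At the end, each output bit is delivered by one more run of HPS, which computes the XOR of its shares.

Fix all the bits $\varrho_{ik}$. This fixes the correct inputs and output of every run. Up to the negligible probability that some run errs, the execution is a sequence of polynomially many independent runs on those inputs. By Theorem 4, their views can be replaced one at a time by simulated views. It remains to simulate the inputs and outputs of $A$ in these runs.

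If $H\neq\emptyset$, then at each gate $(\varrho_k)_k$ is uniform given the bits of $A$ and all earlier gates. The new shares are then a uniform sharing of $\gamma$ among $V$, so those of the proper subset $A$ are independent uniform bits. The simulator draws them as such, draws the bits $\varrho_{ik}$ of $A$, and is given the final outputs.

If $H=\emptyset$, the simulator sees that no link leaves $A$ and runs the real protocol. ∎

## B Proof of Theorem 3

Read the labels $2,3,4,5$ cyclically, and let $Q_u$ be the path
$$1\to u\to u+1\to u+2\to u+3.$$
Party $u$ has in-neighbor $u-1$ and out-neighbor $u+1$ in both $Q_{u-1}$ and $Q_{u-2}$. For each broadcast bit, topology hiding requires its views in these two graphs to be indistinguishable.

Suppose a protocol has $T$ rounds and error at most $\delta$, and let the broadcast bit be uniform. We define algorithms $\mathsf{Guess}_{u,s}$ that take the coins of $u$ and the messages it receives in the first $s$ rounds.

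- $\mathsf{Guess}_{u,T}$ is the protocol's output rule.
- $\mathsf{Guess}_{u,s-1}$ computes the messages that $u$ sends in rounds $1,\dots,s$, draws fresh coins for $u+1$, and applies $\mathsf{Guess}_{u+1,s}$ to these.

Each algorithm emulates at most $T+1$ parties, so it runs in polynomial time.

Let $p(u,s)$ be the probability that $\mathsf{Guess}_{u,s}$ returns the bit in $Q_{u-2}$. Then $p(u,T)\ge1-\delta$ and $p(u,0)=1/2$.

In $Q_{u-1}$, nothing that $u+1$ does can affect $u$. The emulated view of $u+1$ therefore has the same joint law with the bit as its real view. So $\mathsf{Guess}_{u,s-1}$ succeeds in $Q_{u-1}$ with probability exactly $p(u+1,s)$, while it succeeds in $Q_{u-2}$ with probability $p(u,s-1)$.

By telescoping over $s=1,\dots,T$, some $u$ and $s$ satisfy
$$p(u+1,s)-p(u,s-1)\ge\frac{1/2-\delta}{T}.$$
For at least one value of the bit, $\mathsf{Guess}_{u,s-1}$ distinguishes the views of $u$ in $Q_{u-1}$ and $Q_{u-2}$ with this advantage. The advantage is not negligible when $T$ is polynomial and $\delta$ is negligible. ∎
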